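# A geometric criterion for strong convergence of CQ-type algorithms for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moudafi's ACQA and RACQA algorithms and the KM-CQ algorithm converge weakly to a solution of the split equality problem (SEP), and a Tychonov term is usually added to obtain strong convergence. We determine for which families of constraint sets this term is unnecessary. To each point of a convex set we attach a geometric quantity, the *ramp number*. If the product of the two constraint sets has finite ramp number at some solution, then the unmodified algorithms converge strongly, with no assumption on the operators beyond boundedness. Here the stepsizes are constant and in the usual ranges, and RACQA requires a standard condition on its level functions. For every family of closed convex sets that contains $\ell^2$ and is closed under translations and finite products, finiteness of all ramp numbers is also necessary for strong convergence on all SEPs formed from the family. On such a family, strong convergence automatically improves to a quadratic variation estimate. In particular, it fails as soon as the family contains any infinite-dimensional pointed cone.

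**Keywords:** split equality problem; CQ algorithm; strong convergence; Hundal's example; Dvoretzky's theorem

## 1 Introduction and preliminaries

Consider real Hilbert spaces $H_1,H_2,H_3$, nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, and bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$. Moudafi's *split equality problem* (SEP) [3, 4] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$
The case $B=I$ is the split feasibility problem [1, 2]. Put $H=H_1\times H_2$, $S=C\times Q$ and $G=[A,-B]$. The solution set $\Gamma=\{w\in S:Gw=0\}$ is always assumed nonempty. We study three iterations $w_n=(x_n,y_n)$.

**Alternating CQ-algorithm (ACQA).** With $\gamma,\beta>0$, $\gamma\|A\|^2<1$ and $\beta\|B\|^2<1$,
$$x_{n+1}=P_C\big(x_n-\gamma A^*(Ax_n-By_n)\big),\qquad y_{n+1}=P_Q\big(y_n+\beta B^*(Ax_{n+1}-By_n)\big).$$

**Relaxed alternating CQ-algorithm (RACQA).** Here $C=\{c\le0\}$ for a continuous convex function $c$. In ACQA, $C$ is replaced by $\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\}$, where $\xi_n\in\partial c(x_n)$. We assume that, on each bounded set, $\partial c$ is bounded and $\operatorname{dist}(\cdot,C)$ is at most a multiple of $\max(c,0)$. The latter holds if $c$ takes a negative value or if $c=\operatorname{dist}(\cdot,C)$. The set $Q$ is treated in the same way.

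**KM-CQ-like algorithm.** With $R=P_S(I-\gamma G^*G)$, $\gamma>0$ and $\gamma\|G\|^2<2$,
$$w_n'=(1-\beta_n)w_n+\beta_nRw_n,\qquad w_{n+1}=(1-\alpha_n)w_n+\alpha_nRw_n', \tag{1.2}$$
where $\alpha_n,\beta_n\in[0,1]$ and $\sum\alpha_n=\infty$. This includes the CQ, KM-CQ and Ishikawa iterations.

Since only weak convergence was available for Moudafi's algorithms, Shi, Chen and Wu [5] introduced Tychonov-regularized schemes that converge strongly. It is natural to ask for which constraints such a modification is needed.

Earlier work gives sufficient conditions and individual counterexamples. Projection and gradient methods converge strongly under symmetry [6, 7], and under compactness, interior point or regularity assumptions [8]. For convex polynomial constraints in finite dimensions there are explicit rates [9]. On the other hand, Hundal [10] constructed a cone for which alternating projections converge only weakly. Consequences and simpler constructions appear in [11] and in the recent paper [12]. We know of no published condition on general convex sets that is both necessary and sufficient.

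We give such a condition in terms of a single finite pattern. A *ramp* at $z\in S$ consists of points $u_m\in S$ and affine functions $h_j$ that are nonnegative on $S$ near $z$, such that, up to bounded errors,
$$h_j(z)\approx0,\qquad h_j(u_m)\approx m-j\quad(j\le m).$$
Our main result concerns any family of closed convex sets that contains $\ell^2$ and is closed under translations and finite products. **Each of the three algorithms converges strongly on all SEPs formed from the family if and only if no member has arbitrarily long ramps at one of its points.**

Section 2 defines the ramp number and proves the inequality on which the paper rests (Theorem 2.8). Section 3 deduces strong convergence (Theorem 3.3). Section 4 turns long ramps into counterexamples and proves the characterization (Theorem 4.2), together with a version for a fixed pair of sets (Theorem 4.3). Section 5 tests the criterion on particular constraints.

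Estimates of the form (3.4) below were proved for products of projections onto subspaces by Sakai [13] and by Kirchheim, Kopecká and Müller [14]. The array $h_j(u_m)$ is a slack matrix in the sense of Yannakakis [15].

We write $X\lesssim Y$ or $X=O(Y)$ for a bound up to a constant factor, and $\|w\|_M^2=\langle Mw,w\rangle$. Two known facts will be used. The first is Dvoretzky's theorem for sets that need not be symmetric.

**Lemma 1.1** [16, 17] *Given $N$ and $\eta>0$, every compact convex set of sufficiently large finite dimension has an $N$-dimensional affine section $D'$ through a relative interior point such that, in suitable affine coordinates, $\mathbb B\subseteq D'\subseteq(1+\eta)\mathbb B$. Here $\mathbb B$ is the Euclidean unit ball of $\mathbb R^N$.*

By the Hahn–Banach theorem, a nonnegative affine function on such a section extends to a nonnegative affine function on the whole set.

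**Lemma 1.2** [18, Chapter 4] *Every sequence of convex subsets of $\mathbb R^n$ containing $0$ has a subsequence that converges in the Painlevé–Kuratowski sense to a closed convex set.*

## 2 Ramp number of a convex set

In this section $S$ is any closed convex subset of a Hilbert space and $z\in S$. Put $S_z=\{u\in S:\|u-z\|\le1\}$, and let $\mathcal A$ be the set of continuous affine functions that are nonnegative on $S_z$.

**Definition 2.1** A *ramp of length $N$* at $z$ consists of $u_0,\dots,u_N\in S_z$ and $h_0,\dots,h_N\in\mathcal A$ with
$$h_j(z)\le1,\qquad |h_j(u_m)-(m-j)|\le1\qquad(0\le j\le m\le N). \tag{2.1}$$
The *ramp number* $r(S,z)$ is the supremum of the lengths of such ramps.

**Remark 2.2** Keeping every $L$th index and dividing the functions by $L$ divides both tolerances in (2.1) by $L$. Finiteness of $r(S,z)$ therefore does not depend on the tolerance chosen.

It follows that $r(S\times\ell^2,(z,0))$ is finite whenever $r(S,z)$ is. Indeed, in a ramp of $S\times\ell^2$, the linear part of $h_j$ along $\ell^2$ has norm at most $h_j(z,0)\le1$. Discarding that variable gives (2.1) with tolerance $2$.

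**Definition 2.3** The set $S$ has an *$n$-corner* at $z$ if there are sequences $h_i^k\in\mathcal A$ and $u_j^k\in S_z$ ($1\le i,j\le n$) such that, as $k\to\infty$, $h_i^k(z)\to0$ and the matrix $(h_i^k(u_j^k))_{i,j}$ converges to a nonsingular matrix.

**Proposition 2.4** *If $S$ has an $n$-corner at $z$ for every $n$, then $r(S,z)=\infty$.*

*Proof* Assume $z=0$. Fix $N$ and take an $n$-corner with $n$ large. Define linear maps $L_ku=(h_i^k(u)-h_i^k(0))_{i\le n}$. By Lemma 1.2 we may assume that $D_k=L_k(S_0)$ converges to a closed convex set $D$. Then $0\in D\subseteq\mathbb R^n_+$, and $D$ contains $n$ linearly independent vectors. Let $\widehat D$ be the closed cone generated by $D$. Its base $\widehat D\cap\{\sum x_i=1\}$ is a compact convex set of dimension $n-1$.

Apply Lemma 1.1 to this base with $\eta=1/(2N)$. In the coordinates of the section, let $v_m$ ($0\le m\le N$) be the unit vector whose first $m$ entries are $N^{-1/2}$ and whose other entries are $-N^{-1/2}$. The function
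$$v\mapsto\tfrac N2\big(1+\eta-\langle v_j,v\rangle\big)$$
is nonnegative on the section and equals $|m-j|+\frac14$ at $v_m$. Extend it to a nonnegative affine function on the base, add $\frac14$, and extend the result linearly to $\mathbb R^n$. We obtain linear functionals $f_j$ with
$$f_j>0\ \text{ on }\widehat D\setminus\{0\},\qquad f_j(v_m)=|m-j|+\tfrac12 .$$

We claim that $\inf_{D_k}f_j\to0$. Otherwise, along a subsequence, $D_k$ contains points at which $f_j\le-\varepsilon<0$. Scaling them towards $0$ gives points of $D_k$ of norm $\varepsilon/\|f_j\|$ at which $f_j<0$. A cluster point contradicts the positivity of $f_j$.

The sets $sD$ increase with $s$, and their union is dense in $\widehat D$. Hence there are $s>0$ and $v_m'\in D$ with $|sf_j(v_m')-f_j(v_m)|\le\frac14$ for all $j,m$. For large $k$, choose $u_m\in S_0$ with $L_ku_m$ close to $v_m'$, and put $h_j=s(f_j\circ L_k-\inf_{D_k}f_j)$. These form a ramp of length $N$. ∎

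The next definition isolates the information that the algorithms provide.

**Definition 2.5** A *chain* at $z$ consists of points $x_0,\dots,x_N$ of a metric space, points $u_0,\dots,u_N\in S_z$, functions $h_1,\dots,h_N\in\mathcal A$ and numbers $e_1,\dots,e_N\ge0$ such that, for $1\le j\le m\le N$,
$$d(j-1,j)^2\le e_j,\qquad h_j(z)\le e_j,\qquad \big|d(j-1,m)^2-d(j,m)^2-h_j(u_m)\big|\le e_j .$$
Here $d(a,b)$ is the distance from $x_a$ to $x_b$.

For an interval of indices $I=[a,b]$, write $d(I)=d(a,b)$. A *measure* is a function $\mu(I)=\mu(a,b)=\sum_{a<j\le b}\mu_j$ with all $\mu_j\ge0$. Let $E$ be the measure with weights $e_j$, and put $h_{a,b}=\sum_{a<j\le b}h_j$. Then
$$\big|h_{a,b}(u_m)-d(a,m)^2+d(b,m)^2\big|\le E(a,b)\qquad(a\le b\le m). \tag{2.2}$$

In the next two lemmas we consider a sequence of chains. An interval is chosen in each chain, and "$o(1)$" and "eventually" refer to this sequence. Call $I$ *free* if $d(I)>0$ and $E(I)=o(d(I)^2)$. In a free interval each single step has length $o(d(I))$. Moreover, since $h_{a,m}(u_b)\ge0$, (2.2) gives
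$$d(m,b)\le(1+o(1))\,d(I)\qquad\text{for }m\in I=[a,b]. \tag{2.3}$$

The first lemma says that a free interval is much longer, when measured at a fine scale, than the distance between its ends. Its proof uses the standard coarse differentiation argument (see, for example, [19]).

**Lemma 2.6** *Suppose $r(S,z)<\infty$. For each positive integer $\ell$ there is an integer $P\ge\ell$ such that every free interval $J$ eventually contains at least $\ell P$ nonoverlapping intervals $I'$ with $d(I')=(1+o(1))d(J)/P$.*

*Proof* Put $N=r(S,z)+2$ and $\eta=1/(4N^2)$. Choose $s\ge1$ so large that $2(1-\eta)^s<1/(4\ell)$ and $P:=N^s\ge\ell$.

Let $\delta=d(J)/P$. Starting from the left end $t_0$ of $J$, let $t_{i+1}$ be the first index of $J$ after $t_i$ with $d(t_i,t_{i+1})\ge\delta$. Let $t_k$ be the last index obtained. Then $d(t_i,t_{i+1})=(1+o(1))\delta$ and $d(t_0,t_k)\ge(P-1)\delta$. We must show that eventually $k\ge\ell P$.

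Suppose that $k<\ell P$ along a subsequence. Set $t_i=t_k$ for $i>k$, and define
$$\varphi(L)=\max_i\frac{d(t_i,t_{i+L})}{L\delta}.$$
Eventually $\varphi(1)\le2$. For $L\le P$, the triangle inequality gives $P-1\le(k+L)\varphi(L)$, so $\varphi(L)\ge1/(4\ell)$. By the choice of $s$, some $L\in\{1,N,\dots,N^{s-1}\}$ satisfies $\varphi(NL)\ge(1-\eta)\varphi(L)$.

Put $\sigma=L\delta\varphi(L)\ge\delta/(4\ell)$. There are thus indices $a_0\le\dots\le a_N$ in $J$ with $d(a_i,a_{i+1})\le\sigma$ and $d(a_0,a_N)\ge(1-\eta)N\sigma$. For $i\le m$ the triangle inequality yields
$$(m-i-\eta N)\sigma\le d(a_i,a_m)\le(m-i)\sigma,$$
and therefore
$$(m-i)^2-\tfrac12\le d(a_i,a_m)^2/\sigma^2\le(m-i)^2 .$$
Define $h_j'=h_{a_j,a_{j+1}}/(2\sigma^2)$ and $u_m'=u_{a_{m+1}}$. Since $E(J)=o(\sigma^2)$, we have $h_j'(z)=o(1)$, and (2.2) gives
$$\big|h_j'(u_m')-(m-j+\tfrac12)\big|\le\tfrac14+o(1)\qquad(0\le j\le m\le N-1).$$
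Eventually this is a ramp of length $N-1>r(S,z)$, a contradiction. ∎

The second lemma produces a function that separates the end of a free interval from a much smaller free subinterval.

**Lemma 2.7** *Suppose $r(S,z)<\infty$. Let $n\ge1$ and $\ell\ge100$, and let $P$ be as in Lemma 2.6. Let $I$ be a free interval with right end $b$, and define a measure on $I$ by $\nu(a,c)=h_{a,c}(u_b)$. Let $\mathcal M$ be a list of at most $n$ measures on $I$ that includes $E$.*

*Then there are a free interval $I'\subseteq I$ with left end $t$, an index $a<t$ in $I$, and a number $0<\Delta\le d(I)$ such that $h=h_{a,t}/\Delta^2$ eventually satisfies the following.*

(i) *$h(z)=o(1)$ and $d(I')\le2\Delta/P$.*

(ii) *For $m,m'\in I'$,*
$$h(u_m)\le2,\qquad h(u_b)-h(u_m)\ge\tfrac12,\qquad |h(u_m)-h(u_{m'})|\le\frac{6\,d(m,m')}{\Delta}+o(1).$$

(iii) *For $\mu\in\mathcal M\cup\{\nu\}$,*
$$\frac{\mu(a,t)}{\Delta^2}\le9n\,\frac{\mu(I)}{d(I)^2},\qquad \frac{\mu(I')}{d(I')^2}\le\frac{81n^2P}{\ell}\,\frac{\mu(I)}{d(I)^2}.$$

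*Proof* Write $I=[a_0,b]$. By (2.2), $\nu(I)=(1+o(1))d(I)^2$. Whenever we normalize measures, we omit those of total mass zero. Put
$$\tilde\mu=\frac{\nu(I)}{2n}\sum_{\mu\in\mathcal M}\frac{\mu}{\mu(I)} .$$
As in Riesz's rising sun lemma, let $a$ be the last index of $I$ at which $\nu(a_0,\cdot)-\tilde\mu(a_0,\cdot)$ is minimal. Since $\tilde\mu(I)\le\nu(I)/2$, we have $a<b$. For all $c\in(a,b]$ we get $\nu(a,c)>\tilde\mu(a,c)$, and hence
$$\mu(a,c)\le2n\,\frac{\mu(I)}{\nu(I)}\,\nu(a,c)\qquad(\mu\in\mathcal M\cup\{\nu\}). \tag{2.4}$$
In particular, $E(a,c)=o(\nu(a,c))$ uniformly in $c$.

Now let $c$ be the first index after $a$ with $d(a,c)^2\ge\nu(a,c)/4$. It exists because $d(a,b)^2=(1+o(1))\nu(a,b)$. Put $\Delta=d(a,c)>0$. Then $\nu(a,c)\le4\Delta^2$, $E(a,c)=o(\Delta^2)$, and
$$4d(a,m)^2<\nu(a,m)\le4\Delta^2\qquad(a<m<c). \tag{2.5}$$
Also $\Delta\le\frac12\nu(I)^{1/2}+E(I)^{1/2}\le d(I)$ eventually. By (2.4),
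$$\mu(a,c)/\Delta^2\le9n\,\mu(I)/d(I)^2. \tag{2.6}$$

Let $a'$ be the last index in $[a,c]$ with $d(a,a')\le\Delta/2$, and put $J=[a',c]$. Then $\Delta/2\le d(J)\le3\Delta/2$, so $J$ is free, and
$$(\tfrac12-o(1))\Delta\le d(a,m)\le\Delta\qquad(m\in J). \tag{2.7}$$
Average the sum of the normalized measures $\mu/\mu(J)$ over the intervals given by Lemma 2.6. One of them, $I'$, satisfies
$$\mu(I')\le\frac{n+1}{\ell P}\,\mu(J)\qquad(\mu\in\mathcal M\cup\{\nu\}).$$
Since $d(I')=(1+o(1))d(J)/P$, this interval is free and (i) holds. Together with (2.6), the last inequality gives (iii).

The left end $t$ of $I'$ satisfies $a<t<c$. For $m\in I'$, (2.2) gives
$$h(u_m)=\frac{d(a,m)^2-d(t,m)^2}{\Delta^2}+o(1).$$
Since $d(a,m)\le\Delta$ and $d(t,m)\le2\Delta$, the first and third assertions of (ii) follow. By (2.5) and (2.7),
$$h(u_b)-h(u_t)=\frac{\nu(a,t)-d(a,t)^2}{\Delta^2}+o(1)\ge\tfrac34-o(1).$$
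Finally, (2.3) gives $d(t,m)\le(3+o(1))\Delta/P$ for $m\in I'$. As $P\ge100$, the second assertion of (ii) follows from the third. ∎

**Theorem 2.8** *If $r(S,z)<\infty$, there is a constant $\Lambda_0$, depending only on $S$ and $z$, such that every chain at $z$ satisfies*
$$d(0,N)^2\le\Lambda_0\,(e_1+\dots+e_N).$$

*Proof* Otherwise there is a sequence of chains whose full index interval $I_1$ is free. We show that $S$ then has an $n$-corner at $z$ for every $n$, which contradicts Proposition 2.4.

Fix $n$, a large $\ell$, and the corresponding $P$. Apply Lemma 2.7 successively to obtain free intervals $I_1\supseteq\dots\supseteq I_{n+1}$ with right ends $b_1,\dots,b_{n+1}$. At step $p$, use $\mathcal M=\{E,\nu_1,\dots,\nu_{p-1}\}$, where $\nu_q(a,c)=h_{a,c}(u_{b_q})$. Denote the resulting function and number by $h^{(p)}$ and $\Delta_p$. Then $h^{(p)}(z)\to0$.

We have $\nu_q(I_q)/d(I_q)^2\to1$. Repeated use of (iii) therefore gives
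$$0\le h^{(p)}(u_{b_q})\le9n\,(81n^2P/\ell)^{p-q}+o(1)\qquad(q\le p).$$
For $q>p$, (ii) gives $0\le h^{(p)}(u_{b_q})\le2$. After passing to a subsequence, the $n\times(n+1)$ matrix $(h^{(p)}(u_{b_q}))$ converges. Put
$$T_{pq}=\lim\big(h^{(p)}(u_{b_q})-h^{(p)}(u_{b_{n+1}})\big)\qquad(1\le p,q\le n).$$
For $q>p$, both $b_q$ and $b_{n+1}$ lie in $I_q\subseteq I_{p+1}$. By (2.3), (i) and the inequalities $\Delta_i\le d(I_i)$,
$$d(b_{n+1},b_q)\le(1+o(1))\,d(I_q)\le(1+o(1))\,(2/P)^{q-p}\Delta_p .$$
Using (ii) and $P\ge\ell$, we conclude that
$$T_{pp}\ge\tfrac12,\qquad |T_{pq}|\le6\Big(\frac2P\Big)^{q-p}\ \ (q>p),\qquad |T_{pq}|\le9n\Big(\frac{81n^2P}{\ell}\Big)^{p-q}\ \ (q<p).$$

The matrix with entries $(P/\sqrt\ell)^{q-p}T_{pq}$ is similar to $T$. In absolute value, its entries above the diagonal are at most $6(2/\sqrt\ell)^{q-p}$, and those below it are at most $9n(81n^2/\sqrt\ell)^{p-q}$. If $\ell$ is large enough in terms of $n$, it is strictly diagonally dominant.

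Thus $T$ is nonsingular, and the limit of $(h^{(p)}(u_{b_q}))$ has rank $n$. Any $n$ independent columns give an $n$-corner. ∎

## 3 Strong convergence of the ACQA, RACQA and KM-CQ-like algorithms

In this section we put the three algorithms in a common form and extract chains from their iterates.

**Definition 3.1** A sequence $\{w_n\}$ is *admissible with constant $\kappa\ge\max(1,\|G\|)$* if there are

- a self-adjoint operator $M$ with $\kappa^{-1}I\le M\le\kappa I$,
- numbers $t_n\in[0,1]$ with $\sum t_n=\infty$,
- vectors $q_n,\nu_n$ and numbers $\rho_n\ge\|q_n\|+\|\nu_n\|+\|Gw_n\|+\operatorname{dist}(w_n,S)$,

such that, for all $n$ and all $v\in S$,
$$M(w_n-w_{n+1})=t_n(G^*q_n+\nu_n),\qquad\langle\nu_n,v-w_n\rangle\le\kappa\rho_n^2, \tag{3.1}$$
$$\|w_{n+1}-v\|_M^2+\kappa^{-1}t_n\rho_n^2\le\|w_n-v\|_M^2+\kappa t_n\|Gv\|^2. \tag{3.2}$$

**Lemma 3.2** *Each algorithm of Section 1 generates admissible sequences, with $M$ block diagonal and scalar on $H_2$. The same $M$ and $\kappa$ serve for all starting points in a bounded set. For ACQA with $\|A\|,\|B\|\le1$ and $\gamma,\beta<1$, the constant $\kappa$ depends only on $\gamma$ and $\beta$.*

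*Proof* For ACQA and RACQA, take
$$t_n=1,\qquad q_n=Ax_{n+1}-By_n,\qquad M=\operatorname{diag}(\gamma^{-1}I-A^*A,\ \beta^{-1}I).$$
Write $\delta_n=w_{n+1}-w_n$. The variational characterization of the two projections says that $\nu_n:=-M\delta_n-G^*q_n$ satisfies $\langle\nu_n,v-w_{n+1}\rangle\le0$ for $v\in S$. Since $Gw_{n+1}=q_n-B(y_{n+1}-y_n)$,
$$\begin{aligned}\|w_{n+1}-v\|_M^2-\|w_n-v\|_M^2&\le-\|\delta_n\|_M^2-2\langle q_n,Gw_{n+1}-Gv\rangle\\&\le-\|\delta_n\|_M^2+\|B\|^2\|y_{n+1}-y_n\|^2-\tfrac12\|q_n\|^2+2\|Gv\|^2.\end{aligned}$$
By the stepsize conditions, the right side is at most $-c_0(\|\delta_n\|+\|q_n\|)^2+2\|Gv\|^2$ for some $c_0>0$. Taking $v\in\Gamma$ shows that the iterates are bounded.

For ACQA, $\operatorname{dist}(w_n,S)\le\|\delta_n\|$. For RACQA, $c(x_n)\le\|\xi_n\|\,\|x_{n+1}-x_n\|$, and similarly for $y_n$, so $\operatorname{dist}(w_n,S)\lesssim\|\delta_n\|$. Also $Gw_n=q_n-A(x_{n+1}-x_n)$ and $\langle\nu_n,v-w_n\rangle\le\|\nu_n\|\|\delta_n\|$. We may therefore take $\rho_n$ to be a fixed multiple of $\|\delta_n\|+\|q_n\|$.

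For (1.2), put $\nu(w)=w-\gamma G^*Gw-Rw$ and $\sigma(w)=\|Gw\|+\|\nu(w)\|$. The vector $\nu(w)$ is normal to $S$ at $Rw$, and $\|w-Rw\|\lesssim\sigma(w)$. For $v\in S$,
$$\|Rw-v\|^2\le\|w-\gamma G^*Gw-v\|^2-\|\nu(w)\|^2\le\|w-v\|^2-c_1\sigma(w)^2+c_2\|Gv\|^2$$
with $c_1,c_2>0$, because $\gamma\|G\|^2<2$. By convexity of the squared norm,
$$\|w_{n+1}-v\|^2\le\|w_n-v\|^2-c_1\alpha_n\big(\sigma(w_n')^2+\beta_n\sigma(w_n)^2\big)+2c_2\alpha_n\|Gv\|^2 .$$
As $\sigma$ is Lipschitz, $\sigma(w_n)\lesssim\sigma(w_n')+\beta_n\sigma(w_n)$. Hence (3.2) holds with $M=I$, $t_n=\alpha_n$ and $\rho_n$ a fixed multiple of $\sigma(w_n)+\sigma(w_n')$.

The identity in (3.1) holds with
$$q_n=\gamma(Gw_n'+\beta_nGw_n),\qquad\nu_n=\nu(w_n')+\beta_n\nu(w_n).$$
The inequality in (3.1) follows from $\langle\nu(w),v-w_n\rangle\le\langle\nu(w),Rw-w_n\rangle$, applied with $w=w_n$ and $w=w_n'$. ∎

**Theorem 3.3** *Suppose that $r(C\times Q,z)<\infty$ for some $z\in\Gamma$. Then every admissible sequence, and in particular every sequence generated by an algorithm of Section 1, converges strongly to a solution of SEP (1.1). Moreover, for $a\le b$,*
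$$\|w_a-w_b\|^2\le\Lambda\,(1+\|w_0-z\|)\big(\|w_a-z\|_M^2-\|w_b-z\|_M^2\big), \tag{3.3}$$
*where $\Lambda$ depends only on $C\times Q$, $z$ and $\kappa$.*

*Proof* Implied constants in this proof depend only on $\kappa$. Put
$$\varepsilon_n=\|w_n-z\|_M^2-\|w_{n+1}-z\|_M^2,\qquad f_n(u)=2t_n\big(\kappa\rho_n^2+\langle\nu_n,w_n-u\rangle\big).$$
By (3.2), $t_n\rho_n^2\le\kappa\varepsilon_n$. By (3.1), $f_n\ge0$ on $S$, and for every $v\in H$,
$$\|w_n-v\|_M^2-\|w_{n+1}-v\|_M^2=2t_n\langle q_n,Gw_n-Gv\rangle+2t_n\langle\nu_n,w_n-v\rangle-\|w_{n+1}-w_n\|_M^2 .$$
Consequently, whenever $\|Gv\|+\operatorname{dist}(v,S)\le\rho_n$,
$$\big|\,\|w_n-v\|_M^2-\|w_{n+1}-v\|_M^2-f_n(P_Sv)\big|\lesssim\varepsilon_n. \tag{$*$}$$
The choice $v=z$ gives $f_n(z)\lesssim\varepsilon_n$.

The numbers $\rho_n$ need not decrease, so we pass to their successive minima, adapting a device of Sakai [13]. Put $n_0=a$, and let $n_j$ be the first index in $(n_{j-1},b]$ with $\rho_{n_j}<\rho_{n_{j-1}}$. Let $n_N$ be the last index obtained. Define
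$$d(j,m)=\|w_{n_j}-w_{n_m}\|_M,\qquad u_m=P_Sw_{n_m},\qquad h_j=\sum f_n,\qquad e_j=\kappa'\sum\varepsilon_n,$$
where the sums run over $n_{j-1}\le n<n_j$ and $\kappa'$ is a large constant.

For these $n$, $(*)$ applies to $v=w_{n_m}$ whenever $m\ge j-1$. Summing it with $m\ge j$ gives the third condition of Definition 2.5. Summing it with $m=j-1$ and using $f_n\ge0$ gives the first. The second follows from $f_n(z)\lesssim\varepsilon_n$. Similarly, $v=w_{n_N}$ gives
$$\|w_b-w_{n_N}\|_M^2\lesssim\sum_{n_N\le n<b}\varepsilon_n .$$

It remains to move the $u_m$ into $S_z$. We have $\|u_m-z\|\le L:=1+\kappa\|w_0-z\|$. Replace $u_m$, $h_j$, $e_j$ by $z+(u_m-z)/L$, $Lh_j$, $Le_j$. This changes $h_j(u_m)$ by $(L-1)h_j(z)\le(L-1)e_j$, so the result is a chain. Theorem 2.8 now yields (3.3).

Since $\|w_n-z\|_M$ is nonincreasing, (3.3) shows that $\{w_n\}$ is a Cauchy sequence. From $\sum t_n\rho_n^2<\infty$ and $\sum t_n=\infty$ we get $\liminf\rho_n=0$. Hence the limit lies in $\Gamma$. ∎

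**Remark 3.4** For a given sequence, (3.3) has the form
$$\|w_a-w_b\|^2\le\Lambda'\big(\|w_a-z\|_M^2-\|w_b-z\|_M^2\big)\qquad(a\le b). \tag{3.4}$$
It implies the quadratic variation estimate $\sum_i\|w_{n_{i+1}}-w_{n_i}\|^2\le\Lambda'\|w_0-z\|_M^2$ for all $n_1<n_2<\cdots$. Thus the iterates make only $O(\varepsilon^{-2})$ successive moves of size $\varepsilon$, however ill-posed the problem is.

## 4 Necessity of the ramp condition for SEP

In this section we build a counterexample from long ramps. As in Hundal's construction [10], the iterates follow quarter circles joining successive vectors of an orthogonal sequence. Here each quarter circle is driven by a ramp. The two sets of the SEP supply these ramps in turn, which keeps consecutive ramps from interfering.

**Theorem 4.1** *Let $K$ be a closed convex set with $0\in K$ and $r(K,0)=\infty$. Put $C=K$ and $Q=K\times\ell^2$. Then there are compact operators $A,B$ of norm at most $1$ such that each algorithm of Section 1, with any permitted parameters, fails to converge strongly from some starting point.*

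*Proof* Identify $\ell^2$ with $\ell^2\times\ell^2$. Write points of $H$ as $w=(y^1,y^2,\xi,\zeta)$, so that $w\in S$ means $y^1,y^2\in K$. Let $\pi(k)\in\{1,2\}$ have the parity of $k$.

*Step 1: choice of the ramps.* For $k=1,2,\dots$ put $N_k=2^k$. We choose inductively points $u_{k,m}\in K$ and continuous linear functionals $f_{k,j}$ such that
$$f_{k,j}\ge-16^{-k}\ \text{ on }K_0,\qquad\Big|f_{k,j}(u_{k,m})-\frac{m-j}{N_k}\Big|\le16^{-k}\quad(0\le j\le m\le N_k), \tag{4.1}$$
$$\|u_{k,m}\|\le\sigma_k:=16^{-k}\Big/\Big(1+\max_{k'<k,\ j}\|f_{k',j}\|\Big). \tag{4.2}$$
Here $K_0=\{u\in K:\|u\|\le1\}$, and the empty maximum is $0$. To do this, take a ramp $(u_m,h_j)$ of length $LN_k$ with $L$ large, and put
$$u_{k,m}=\sigma_ku_{Lm},\qquad f_{k,j}=\frac{h_{Lj}-h_{Lj}(0)}{\sigma_kLN_k}.$$

*Step 2: the path.* Order the pairs $i=(k,j)$, $0\le j<N_k$, lexicographically. Call $k$ the stage of $i$, and denote the successor of $i$ by $i+1$. Let $\{\mathbf e_k\}$ be the standard basis of $\ell^2$. With $s=j/N_k$, define
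$$p_i=(1-s)\mathbf e_k+s\,\mathbf e_{k+1},\qquad a_i=(1-s)\mathbf e_{k+1}-s\,\mathbf e_k,\qquad\theta_i=\frac1{2\|p_i\|}<1,\qquad\xi_i=\theta_ip_i .$$
The point $\xi_i$ lies on a circle of radius $\frac12$, and $a_i$ is a forward tangent there. Hence
$$\xi_{i+1}-\xi_i=\tau_ia_i+O(4^{-k}),\qquad0\le\tau_i\lesssim2^{-k}. \tag{4.3}$$
Index the coordinates of $\zeta$ by the pairs $i$, and put
$$\phi_i(w)=f_i(y^{\pi(k)})-\langle a_i,\xi\rangle-2^{-k}\zeta_i .$$

For $i=(k,j)$ define $v_i\in S$ as follows. Its $\xi$-component is $\xi_i$. Its component $y^{\pi(k)}$ is $\theta_iu_{k,j}$. Its other $y$-component is $\theta_i(1-s)u_{k-1,N_{k-1}}$, or $0$ if $k=1$. Its coordinates $\zeta_l$ vanish for $l>i$, and the others are determined by
$$\phi_l(v_i)=0\qquad(l\le i). \tag{4.4}$$

Let $l=(k',j')\le i$ and $s'=j'/N_{k'}$. Then
$$\langle a_l,\xi_i\rangle=\begin{cases}\theta_i(s-s'),&k'=k,\\ \theta_i(1-s)(1-s'),&k'=k-1,\\0,&k'\le k-2.\end{cases}$$
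In each case, the value of $f_l$ at the component $y^{\pi(k')}$ of $v_i$ differs from this by at most $16^{1-k}$. This follows from (4.1) in the first two cases and from (4.2) in the third. Thus $|\zeta_l|\le2^k16^{1-k}$. There are fewer than $2^{k+1}$ such indices $l$, so
$$v_i=(0,0,\xi_i,0)+O(4^{-k}). \tag{4.5}$$

*Step 3: the operators.* Choose $\omega_i\in(0,1]$ decreasing so fast that
$$\sum_l\omega_l^2\|\phi_l\|^2\le1,\qquad\sum_{l>i}\omega_l^2\|\phi_l\|^2\le16^{-k}\omega_i^2\quad\text{for }i\text{ of stage }k.$$
Define $Gw=(\omega_i\phi_i(w))_i\in\ell^2$. This is a Hilbert–Schmidt operator of norm at most $1$. It determines $A$ and $B$ through $G=[A,-B]$, and $0\in\Gamma$. With $T_i=4^k/\omega_i^2$, (4.4) gives
$$(T_i+1)\|Gv_i\|^2\lesssim4^{-k}. \tag{4.6}$$

Suppose that $\|w\|\le1$ and $\|Gw\|+\operatorname{dist}(w,S)\le T_i^{-1/2}$. We have $P_Ky^{\pi(k)}\in K_0$ and $\|f_i\|\le\|\phi_i\|\le1/\omega_i$. Hence
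$$\langle a_i,\xi\rangle=f_i(y^{\pi(k)})-2^{-k}\zeta_i-\phi_i(w)\ge-16^{-k}-2^{-k}-\frac{T_i^{-1/2}}{\omega_i}\ge-3\cdot2^{-k}.$$
Fix an algorithm, with $M$ and $\kappa$ given by Lemma 3.2 for starting points in the unit ball. From now on, implied constants may depend on $\kappa$. Since $M$ is scalar on $H_2$ and $\|\xi_{i+1}\|=\|\xi_i\|$, (4.3) and (4.5) show that every such $w$ satisfies
$$\|w-v_{i+1}\|_M^2\le\|w-v_i\|_M^2+O(4^{-k}). \tag{4.7}$$

*Step 4: the iterates follow the path.* Put $\varepsilon=1/(128\kappa)$. Start at $w_0=v_{(k_0,0)}$, with $k_0$ large. Suppose that $i$ has stage $k\ge k_0$ and that some iterate $w_{n'}$ satisfies
$$E_i:=\|w_{n'}-v_i\|_M^2\le\varepsilon .$$
Take a block of consecutive indices beginning at $n'$ over which $\sum t_n\in[T_i,T_i+1]$. By (3.2) with $v=v_i$ and by (4.6), both $\kappa^{-1}\sum t_n\rho_n^2$ and each $\|w_n-v_i\|_M^2$ in this block are at most $E_i+O(4^{-k})\le2\varepsilon$.

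Some index $n$ in the block therefore has $\rho_n^2\le1/T_i$. It also has $\|w_n-v_i\|\le\frac18$, so $\|w_n\|\le1$. By (4.7),
$$E_{i+1}:=\|w_n-v_{i+1}\|_M^2\le E_i+O(4^{-k}).$$
The initial value is $0$, and stage $k$ has $2^k$ steps. For large $k_0$ the induction thus continues indefinitely, with $E_i=O(2^{-k_0})$.

In particular, for every $k\ge k_0$ some iterate lies within $\frac14$ of $(0,0,\mathbf e_k/2,0)$. These points are at mutual distance $1/\sqrt2$. So $\{w_n\}$ is not relatively compact and does not converge strongly. ∎

We can now state the characterization.

**Theorem 4.2** *Let $\mathcal K$ be a family of nonempty closed convex subsets of Hilbert spaces that contains $\ell^2$ and is closed under translations and finite products. For each of the three algorithms of Section 1, the following are equivalent.*

(i) *The algorithm converges strongly for every consistent SEP with $C,Q\in\mathcal K$, all permitted parameters and every starting point.*

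(ii) *$r(K,z)<\infty$ for every $K\in\mathcal K$ and every $z\in K$.*

(iii) *Every sequence in* (i) *satisfies an inequality (3.4) for each $z\in\Gamma$.*

*In particular, if one of the three algorithms has property* (i), *then all three do.*

*Proof* Since $C\times Q\in\mathcal K$, Theorem 3.3 shows that (ii) implies (iii). A sequence satisfying (3.4) is Cauchy, so (iii) implies (i). If $r(K,z)=\infty$, then Theorem 4.1, applied to $K-z$, gives an SEP with $C,Q\in\mathcal K$ that violates (i). ∎

For a single pair of sets, the ramp number characterizes convergence that is uniform in the operators.

**Theorem 4.3** *Let $0\in C$, $0\in Q$ and $\gamma,\beta\in(0,1)$. Then $r(C\times Q,0)<\infty$ if and only if there is a constant $\Lambda'$ such that ACQA for the sets $C$ and $Q\times\ell^2$ satisfies (3.4) with $z=0$ whenever $\|A\|,\|B\|,\|w_0\|\le1$.*

*Proof* If the ramp number is finite, apply Remark 2.2, Lemma 3.2 and Theorem 3.3.

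Suppose it is infinite. Carry out a single stage $k$ of the construction in Theorem 4.1, with $K=C\times Q$ and only one $y$-component, and include the final point $j=N_k$ in the path. The constant $\kappa$ is independent of $k$. Steps 3 and 4 give operators of norm at most $1$ and an index $b$ with
$$w_0=(0,\mathbf e_k/2,0)+o(1),\qquad w_b=(0,\mathbf e_{k+1}/2,0)+o(1)$$
as $k\to\infty$. Then $\|w_0-w_b\|^2\to\frac12$, whereas $\|w_0\|_M^2-\|w_b\|_M^2\to0$. No single $\Lambda'$ is possible. ∎

**Remark 4.4** Algorithm 5.1 of [5] is a case of (1.2), and is asserted there to converge strongly for every SEP. The theorem of Ishikawa [20] quoted in support assumes a compact domain. Theorem 4.1 shows that the assertion is false in general, and Theorem 4.2 identifies the families of the above kind on which it is true.

**Remark 4.5** Necessity concerns all operators at once. For particular $A$ and $B$, an algorithm may converge strongly although the ramp number is infinite. Also, we do not know whether finiteness of ramp numbers passes to products, so condition (ii) of Theorem 4.2 must be checked on the products too. Finally, the limit in Theorem 3.3 need not be the minimum-norm solution. Selecting that solution remains a reason to use the regularization of [5].

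## 5 Particular constraint sets

In this section we apply the criterion. The first consequence is that, once a free variable is allowed, Hundal's phenomenon needs no specially constructed cone.

**Corollary 5.1** *Suppose that $K$ has infinitely many supporting functionals at $z$ whose restrictions to $\operatorname{span}(K-z)$ are linearly independent. Then $r(K,z)=\infty$, and Theorem 4.1 applies to $K-z$. This is the case at $z=0$ for every closed convex cone $K$ such that $\operatorname{span}K/(K\cap-K)$ is infinite-dimensional.*

*Proof* Take $n$ of the functionals and write them as affine functions $h_i\ge0$ on $K$ with $h_i(z)=0$. Since $K_z-z$ spans $\operatorname{span}(K-z)$, there are $u_j\in K_z$ for which $(h_i(u_j))$ is nonsingular. This is an $n$-corner, and Proposition 2.4 applies.

For a closed convex cone, the common kernel of the supporting functionals at $0$ is $K\cap-K$. Their restrictions to $\operatorname{span}K$ therefore span an infinite-dimensional space. ∎

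Corollary 5.1 covers the positive cone of $L^2(0,1)$, the cone of positive Hilbert–Schmidt operators on $\ell^2$, the box $\{0\le f\le1\}$ in $L^2(0,1)$, and the unit ball of $\ell^1$ inside $\ell^2$.

**Example 5.2** Long ramps already occur in $\mathbb R^3$. Let $K$ be the exponential cone, the closure of $\{(a,b,c):a>0,\ c\ge ae^{-b/a}\}$. Put
$$u_m=\frac{(1,m,e^{-m})}{N+2},\qquad h_j(a,b,c)=(N+2)\big(e^jc+b-(j+1)a\big).$$
The inequality $e^t\ge1+t$ shows that $h_j\ge0$ on $K$. Also $h_j(0)=0$ and $h_j(u_m)=m-j+e^{j-m}-1$. Hence $r(K,0)=\infty$.

In the other direction, suppose that $z-\varepsilon(u-z)\in S$ for all $u\in S_z$ and some fixed $\varepsilon\in(0,1]$. Then $h(u)\le(1+1/\varepsilon)h(z)$ for $h\in\mathcal A$, so $r(S,z)\le2+1/\varepsilon$. This covers centers of symmetry and interior points. Our last result shows how to verify the criterion when neither is present.

**Proposition 5.3** *Let $S=\{u\in V:p_1(u)\le0,\dots,p_k(u)\le0\}$, where $V$ is a closed affine subspace and $k\ge1$. Suppose that each $p_i$ is a finite sum of continuous convex polynomials and functions $\|Tu-b\|_{L^s}^s$, with $1<s<\infty$, $b\in L^s$ and $T$ a bounded linear map into $L^s$. Then $r(S,z)<\infty$ for all $z\in S$. The nonempty sets of this form thus make up a family satisfying the conditions of Theorem 4.2.*

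*Proof* The family contains $\ell^2$ and is closed under translations and products. Assume $z=0$, and put $R_i(u)=p_i(u)-p_i(0)-p_i'(0)u\ge0$. We first show that there is $\varepsilon\in(0,1)$ with
$$R_i(\pm\varepsilon u)\le\tfrac\varepsilon2R_i(u)\qquad\text{for all }u\text{ and }i. \tag{5.1}$$
For a polynomial summand, the remainder along a line is a convex polynomial $\psi(t)$ of bounded degree with $\psi(0)=\psi'(0)=0$ and $\max_{[0,1]}|\psi|=\psi(1)$. Equivalence of norms on such polynomials gives $\psi(t)\lesssim t^2\psi(1)$ for $|t|\le1$. For $|\cdot|^s$, the remainder at $a$ with increment $v$ is comparable to $(|a|+|v|)^{s-2}v^2$. Replacing $v$ by $\pm\varepsilon v$ multiplies it by $O(\varepsilon^{\min(s,2)})$. This proves (5.1).

The functions $g_i=R_i-p_i$ are affine, and $g_i\ge R_i\ge0$ on $S$. Take a ramp of length $N$, and let $W$ be the convex hull of the points $\pm u_m$. It is a compact subset of the unit ball of $V$. By the minimax theorem there are $\lambda_j\in\mathbb R^k_+$ with $h_j+\lambda_j\cdot p\ge-1$ on $W$.

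The affine function $\varphi=h_j-\lambda_j\cdot g$ then satisfies $\varphi+\lambda_j\cdot R\ge-1$ on $W$ and $|\varphi(0)|\le1$. Evaluating at $\pm\varepsilon u_m$ and using (5.1) gives
$$|\varphi(u_m)|\le3/\varepsilon+\tfrac12X_{jm},\qquad\text{where }X_{jm}=\lambda_j\cdot g(u_m).$$
With $c=1+3/\varepsilon$, we obtain $|X_{jm}-(m-j)|\le c+\frac12X_{jm}$ for $j\le m$.

Keep only the indices divisible by a fixed integer $L>48ck^2$. For these,
$$X_{jj}\le2c,\qquad\tfrac12(m-j)\le X_{jm}\le3(m-j)\quad(j<m).$$
Color each pair $j<m$ by some $i$ with $\lambda_{j,i}\,g_i(u_m)\ge(m-j)/(2k)$. To each index, attach the set of colors of the pairs ending at it.

If $N\ge2^kL$, two indices $j<m$ have the same set. The color $i$ of $(j,m)$ is then also the color of some pair $(j',j)$ with $j'<j$. Hence
$$\frac{L(m-j')}{8k^2}\le\frac{(j-j')(m-j)}{4k^2}\le\lambda_{j',i}\,g_i(u_j)\,\lambda_{j,i}\,g_i(u_m)\le X_{j'm}X_{jj}\le6c\,(m-j').$$
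This contradicts the choice of $L$. Therefore $r(S,0)<2^kL$. ∎
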